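\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Identifying Functional Causal Effects via Invalid Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization with an imaging exposure asks finitely many scalar instruments to determine an entire effect function. Valid instruments cannot do this in the functional linear structural equation model. We show that invalid ones can, provided that some of them are associated with the image in the same way as the hidden confounders. We give a necessary and sufficient identification condition when the role of every covariate is unknown. With $q$ confounders and $s$ invalid instruments, $2s+2q$ relevant covariates generically suffice, and this count is sharp. If the association maps are rough, no valid instrument is needed. We construct an estimator that is consistent whenever the effect is identified, and bound its error when the covariates outnumber the subjects. With enough valid instruments it attains the minimax rate of a randomized experiment. Without any, we determine the exact minimax rate, which has three regimes. We also give a nullity test that remains valid when every instrument is invalid.
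\end{abstract}

\section{Introduction}

This paper studies the causal effect of an image on a clinical outcome when the two share unmeasured causes. Li et al.\ (2026) posed this problem in a Functional Linear Structural Equation Model (FLSEM). The exposure is a random function $Z(t)$, the target is a coefficient function $B(t)$, and the covariates are an unlabelled mixture of valid instruments, invalid instruments, precision variables and noise.

The main obstacle is dimension. Each instrument supplies one linear equation, while $B$ has infinitely many coordinates. For a linear first stage, Li et al.\ therefore keep $R$ basis coefficients and treat the rest as negligible. With $L$ relevant covariates, at most $s$ of them invalid, they obtain a rule of the form $L\ge 2s+R$. Their nonlinear first stage does not help with genotypes, which take finitely many values. For a given set of variants, no sample size recovers the whole effect map.

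We obtain the missing information from the invalid instruments. Suppose a variant is invalid because it acts on a confounder, such as education or adiposity. Its association map with the image then shows the \emph{footprint} of that confounder. Features of the image that are orthogonal to all such footprints are unconfounded, and they supply infinitely many moment equations. Only finitely many unknowns remain. We formalize this as a footprint condition, which is an addition to the FLSEM. Proposition \ref{prop:no} shows that some addition is unavoidable.

Our contributions are the following.

(C1) We characterize identification of the whole function $B$ when it is unknown which covariates are valid and which mark the confounders. The rule $L\ge 2s+R$ becomes $L\ge 2s+2q$, where $q$ counts confounders. With rough association maps, every instrument may be invalid.

(C2) We construct a three-step estimator and bound its error for $p\gg n$. It needs neither a sparse first stage nor correct selection of instruments. The bound also covers violations of the footprint condition.

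(C3) We determine minimax rates. Let $\zeta$ be the exponent of the effective dimension of the image. With enough valid instruments the rate is $n^{-1/(1+\zeta)}$, as if the image had been randomized. When identification has strength $\rho\in(0,1)$, which is possible with no valid instrument, the exact rate is
\[
n^{-1/(1+\zeta)}+n^{-(1-\rho)}+n^{-2(1-\rho)/(1+\rho+\zeta)} .
\]

(C4) We test $B=0$ without any valid instrument. The test is consistent against every alternative that is distinguishable from the null when all instruments may be invalid.

\subsection{Related Work}

The majority rule of Kang et al.\ (2016) was extended to several exposures by Liang et al.\ (2022) and Mei et al.\ (2026). These rules need at least as many valid instruments as exposures. Functional instrumental regression uses a functional or continuous instrument with an injective operator (Florens and Van Bellegem, 2015; Babii, 2022). Other approaches let the number of instruments diverge (van der Laan et al., 2025), assume a sparse effect (Pfister and Peters, 2022), or use full independence (Loh, 2019). Wang et al.\ (2026) allow invalid instruments when the image is the response.

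The closest idea is proximal inference (Miao et al., 2018; Tchetgen Tchetgen et al., 2024). With known roles and uncorrelated covariates, our moment equations are those of linear proximal regression, with an invalid instrument as the outcome proxy. Tien (2023) combines proxies with confounded instruments. Rakshit et al.\ (2025) and Yu et al.\ (2025) allow invalid proxies for a scalar treatment. Long and Zhang (2026) allow a functional treatment, given valid proxies of both types. Miao et al.\ (2023) showed that the number of instruments need only match the number of confounders, provided a latent variable model for the exposures is identified. We impose no such model. Heritable confounders of the kind we use appear in the scalar models of Morrison et al.\ (2020) and Darrous et al.\ (2021).

Separating an effect from confounding by scale is familiar in spatial statistics (Guan et al., 2023; Huang, 2026), and is related to spectral deconfounding (\'Cevid et al., 2020). Our products across half-samples follow split-sample instrumental regression (Angrist and Krueger, 1995). Our lower bound uses random signs, as in Ingster and Suslina (2003). To our knowledge, the identification theory with unknown roles, the estimator and the rates in (C3) are new.

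Section \ref{sec:id} treats identifiability. Section \ref{sec:est} defines the estimator and the test, and Section \ref{sec:theory} gives their properties. Proofs follow the discussion.

\section{Identifiability Conditions}\label{sec:id}

Let $X\in\mathbb R^p$ be the covariates and $Z\in L^2(\mathcal T)$ the exposure, where $\mathcal T$ is a compact Euclidean domain. The linear FLSEM is
\begin{equation}\label{eq:model}
Y=X^\top\beta+\int_{\mathcal T}Z(t)B(t)\,dt+\epsilon,\qquad
Z(t)=\sum_{\ell=1}^pX_\ell C_\ell(t)+E(t).
\end{equation}
All variables are centered and square integrable, $\Sigma_X=\Cov(X)$ is nonsingular, and $X$ is uncorrelated with $\epsilon$ and $E$. The second equation is thus only a linear projection. The errors $E$ and $\epsilon$ may be correlated. Covariate $\ell$ is invalid if $\beta_\ell\ne0$.

We take $B$ in a reproducing kernel Hilbert space $\HH$ that has a continuous kernel $K$ and is dense in $L^2(\mathcal T)$. Its inner product and norm are $\ip\cdot\cdot$ and $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Put $z=\int K(\cdot,t)Z(t)\,dt$, so that $\ip zh=\int Zh$. Define $c_\ell$ from $C_\ell$ and $e$ from $E$ in the same way, and let
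\[
T=\E(z\otimes z),\qquad \Sigma=\E(e\otimes e),\qquad D_j=\E(zX_j).
\]
For $x\in\mathbb R^p$ write $Dx=\sum_jx_jD_j$ and $Cx=\sum_\ell x_\ell c_\ell$. Then $D=C\Sigma_X$ and $T=\Sigma+DC^*$. We assume throughout that $\Sigma$ is injective. It is otherwise unknown.

Our loss is based on $\|h\|_T^2=\ip h{Th}$. Thus $\|\widehat B-B\|_T^2$ is the mean squared error in the effect of setting the image to an independent copy of $Z$.

\begin{prop}\label{prop:no}
Model \eqref{eq:model} never identifies $B$, even when $\beta$ is known.
\end{prop}

Indeed, choose $h\ne0$ orthogonal to $c_1,\dots,c_p$. Replacing $(B,\epsilon)$ by $(B+h,\epsilon-\ip eh)$ preserves both the data and the model.

\subsection{The Footprint Condition}

We consider the condition that, for some set $F$ of covariates, which we call markers,
\begin{equation}\label{eq:foot}
\Cov\{Z(t),\epsilon\}=\sum_{j\in F}\gamma_j\Cov\{Z(t),X_j\}\qquad\text{for almost every }t .
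\end{equation}
To see how it arises, let $Z=Z_0+\sum_{k=1}^qU_k\Lambda_k$, where $U$ is the source of endogeneity and $Z_0$ is uncorrelated with $\epsilon$. Suppose that $q$ covariates are uncorrelated with $Z_0$ and have a nonsingular cross-covariance with $U$. Their association maps span the same space as $\Lambda_1,\dots,\Lambda_q$. That space contains $\Cov(Z,\epsilon)$, so \eqref{eq:foot} holds.

A marker can therefore be a variant that acts on a confounder, or a noisy measurement of one. Reverse causation is the case $U=Y$, in which the disease alters the image. The marker is then a risk variant that reaches the image only through the disease.

Fix $1\le q\le s\le p$. A \emph{pattern} is a pair of sets $F\subset S\subset\{1,\dots,p\}$ with $|S|\le s$ and $|F|\le q$. The parameters $(\beta,\gamma)$ have this pattern if $\supp\beta\subset S$ and $\supp\gamma\subset F$. The analyst knows $s$ and $q$, but not $S$ or $F$. With $\xi=\beta+\gamma$, conditions \eqref{eq:model} and \eqref{eq:foot} say exactly that
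\begin{equation}\label{eq:mom}
\E\{X(Y-\ip zB-X^\top\beta)\}=0,\qquad \E\{z(Y-\ip zB-X^\top\xi)\}=0 .
\end{equation}

\subsection{A Necessary and Sufficient Condition}

Fix the law of $(X,Z)$. We say that $B$ is \emph{identified at} $(S,F)$ if, for every outcome for which \eqref{eq:mom} has a solution with this pattern, all solutions with any pattern have the same $B$.

For a random variable $V$ and $\mu>0$, define
\[
f_\mu(V)=(T+\mu)^{-1}\E(zV),\qquad \|V\|_*=\sup_{\|h\|_T\le1}\E(V\ip zh).
\]
These are the population ridge regression of $V$ on the image and the standard deviation of the best linear predictor of $V$ from the image. Let $\widetilde X$ be $X$ minus its best linear predictor, and let $\Omega=\Cov(\widetilde X)$.

Let $\mathcal D$ be the set of $(b,x)\in\mathbb R^{2p}$ such that $\supp b\subset S\cup S'$ and $\supp(x-b)\subset F\cup F'$ for some pattern $(S',F')$. These are the possible errors in $(\beta,\xi)$, and they form a finite union of subspaces. We measure the strength of identification by
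\begin{align*}
Q_\mu(b,x)&=\mu\|f_\mu(X^\top x)\|^2+\|\Sigma_Xb-D^*f_\mu(X^\top x)\|_\infty^2,\\
\kappa_\mu&=1\wedge\inf\{Q_\mu(b,x):(b,x)\in\mathcal D,\ \|X^\top x\|_*=1\}.
\end{align*}
The first term of $Q_\mu$ records how rough a wrong $\xi$ makes the fitted effect. The second records how much it contradicts the valid instruments.

\begin{thm}\label{thm:id}
Consider the following statements.
\begin{enumerate}
\item[(a)] $B$ is identified at $(S,F)$.
\item[(b)] For every pattern $(S',F')$, the only $h\in\HH$ with
\[
\Sigma h\in\operatorname{span}\{D_j:j\in F\cup F'\},\qquad \ip{c_\ell}h=0\ \text{ for all }\ell\notin S\cup S'
\]
is $h=0$.
\item[(c)] $\kappa_\mu/\mu\to\infty$ as $\mu\to0$.
\end{enumerate}
Statements (b) and (c) are equivalent and imply (a). If $\Omega$ is nonsingular, all three are equivalent.
\end{thm}

Nonsingularity of $\Omega$ means that no combination of covariates is an exact linear function of the image. Li et al.\ (2026) impose a sparse version of it in their Assumption 2. The next result gives cases in which (b) is easy to decide.

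\begin{cor}\label{cor:count}
(i) If $\operatorname{span}\{D_1,\dots,D_p\}\cap\Sigma\HH=\{0\}$, then $B$ is identified even for $s=q=p$.

For the remaining parts, let $\Sigma_X=I$ and $c_\ell=0$ for $\ell>L$.

(ii) Let $c_\ell=\Sigma^{1/2}u_\ell$ for $\ell\le L$. Let the $u_\ell$ with $\ell\in S$ be arbitrary. Draw the others independently from laws with $\Pr(\ip{u_\ell}v=0)=0$ for every $v\ne0$. If $L\ge2s+2q$, then almost surely $B$ is identified and $\liminf_{\mu\to0}\kappa_\mu>0$, uniformly in $p$.

(iii) Let $c_1,\dots,c_L$ be linearly independent elements of $\Sigma\HH$, and let $S\subset\{1,\dots,L\}$, $|S|=s$ and $|F|=q$. If $L<2s+2q$, then $B$ is not identified at $(S,F)$.
\end{cor}

We illustrate the two mechanisms. For (i), let $E$ have covariance $\exp(-|t-t'|)$ on $[0,1]$. This kernel maps continuous functions to twice continuously differentiable ones. Hence (i) holds if every nonzero combination of the maps $\Cov(Z,X_j)$ has a kink. There is no analogue for a finite-dimensional exposure, where $\Sigma$ is onto.

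For (ii), let $X_1$ be the only marker, let $X_2$ be valid, and let $c_1=\Sigma\psi$. Regressing $Y$ on $(X,Z)$ gives the biased slope $B+\gamma_1\psi$. It also gives $X_2$ the spurious coefficient $-\gamma_1\ip{c_2}\psi$, because the image is a collider. This one number reveals $\gamma_1$, and hence all of $B$. When the roles are unknown and $s=q=1$, four relevant covariates suffice.

\section{Estimation}\label{sec:est}

We observe $2n$ independent copies of $(X,Z,Y)$. Let $\PP_1$ and $\PP_2$ denote averages over the two halves. Let $\Theta$ be the set of $(\beta,\xi)$ such that $|\beta|,|\xi|\le A$ and $(\beta,\xi-\beta)$ has some pattern, where $A$ is a constant.

First, on each half we regress the outcome and each covariate on the image:
\[
\widehat f_{i,\mu}(V)=\arg\min_{f\in\HH}\big\{\PP_i(V-\ip zf)^2+\mu\|f\|^2\big\},\qquad V\in\{Y,X_1,\dots,X_p\}.
\]
The fit is linear in $V$, so this gives $\widehat f_{i,\mu}(Y-X^\top\xi)$ for every $\xi$.

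Second, we choose $(\widehat\beta,\widehat\xi)$ to minimize over $\Theta$
\begin{equation}\label{eq:J}
J(\beta,\xi)=\mu\big\langle\widehat f_{1,\mu}(Y-X^\top\xi),\widehat f_{2,\mu}(Y-X^\top\xi)\big\rangle+\|\widehat\Psi(\beta,\xi)\|_\infty^2,
\end{equation}
where
\[
\widehat\Psi(\beta,\xi)=\PP_2\big[X\{Y-X^\top\beta-\ip z{\widehat f_{1,\mu}(Y-X^\top\xi)}\}\big].
\]
The criterion favors a smooth effect that agrees with the instruments. Its first term multiplies two independent fits, because the squared norm of a single fit would carry a many-instrument bias.

Third, with a second tuning parameter $\lambda$, we set
\[
\widehat B=\tfrac12\sum_{i=1}^2\widehat f_{i,\lambda}(Y-X^\top\widehat\xi).
\]

We also test $H_0:B=0$. By \eqref{eq:mom}, under $H_0$ the association map of the outcome is a linear combination of those of the covariates. With $\PP=(\PP_1+\PP_2)/2$, this suggests a statistic of Sargan (1958) type,
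\[
\mathcal S_n=2n\min_{\xi\in\mathbb R^p}\big\|\PP\{z(Y-X^\top\xi)\}\big\|^2 .
\]

\section{Theoretical Properties}\label{sec:theory}

Let $N(\mu)=\tr\{T(T+\mu)^{-1}\}$ be the effective dimension. To allow \eqref{eq:foot} to fail, let $\gamma$ be any vector supported on $F$, keep $\xi=\beta+\gamma$, and put
\[
\eta=\|\epsilon-X^\top\gamma\|_* .
\]
This is the confounding that the markers miss. It is always finite, and it is zero exactly when \eqref{eq:foot} holds with this $\gamma$.

\begin{asmp}\label{a:par}
Model \eqref{eq:model} holds with $\|B\|\le A$. The pair $(\beta,\gamma)$ has pattern $(S,F)$, and $|\beta|,|\xi|\le A$.
\end{asmp}

\begin{asmp}\label{a:tail}
The variances of $Y,X_1,\dots,X_p$ are at most $A$. Every continuous linear functional $V$ of $(X,z,Y)$ has sub-Gaussian norm $\|V\|_{\psi_2}\le A(\E V^2)^{1/2}$.
\end{asmp}

\begin{asmp}\label{a:trace}
$\tr T^{1/2}\le A$.
\end{asmp}

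Assumption \ref{a:par} puts no lower bound on nonzero coefficients. Assumption \ref{a:tail} allows discrete covariates and heteroscedastic errors. Assumption \ref{a:trace} only names a constant. A product of two Hilbert--Schmidt operators is trace class, which gives $(\tr T^{1/2})^2\le\int K(t,t)\,dt\cdot\E\int Z^2$.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{a:par}--\ref{a:trace} there are $c_0,C_0>0$, depending only on $A$ and $s$, with the following property. Let $\nu\in(0,1)$, $m=\log(3p/\nu)\le c_0n$ and $\lambda,\mu\in[m/n,1]$. With probability at least $1-\nu$,
\[
\|\widehat B-B\|_T^2\le C_0\Big\{\lambda+\frac{N(\lambda)}n+\frac{\mu+\eta^2}{\kappa_\mu}+\omega\Big\},
\qquad \omega=\frac{\sqrt{mN(\mu)}}{n\kappa_\mu}.
\]
The term $\omega$ may be replaced by $\omega^2$ if the association maps are linearly independent in the sense that
\begin{equation}\label{eq:indep}
|x|\le A\|X^\top x\|_*\quad\text{whenever }|\supp x|\le2s .
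\end{equation}
\end{thm}

The first two terms are the usual error of unconfounded functional regression (Cai and Yuan, 2012). The others are the cost of confounding and of not knowing the roles of the covariates. Some term of order $\eta^2$ is unavoidable. Starting from $\eta=0$, the perturbation after Proposition \ref{prop:no} leaves the data unchanged, moves $B$ by $h$, and has $\eta=\|h\|_T$.

\begin{cor}\label{cor:rates}
Let Assumptions \ref{a:par}--\ref{a:trace} hold with $\eta=0$.

(i) Fix a distribution that satisfies Theorem \ref{thm:id}(b), and take $\lambda=\mu=n^{-2/3}$. Then $\sup_t|\widehat B(t)-B(t)|\to0$ in probability.

(ii) Take $\lambda=\mu=\max\{n^{-1/(1+\zeta)},m/n\}$ with $m\le c_0n$. If $N(\mu)\le A\mu^{-\zeta}$ and $\kappa_\mu\ge1/A$, then with probability at least $1-\nu$,
\[
\|\widehat B-B\|_T^2\le C(A,s)\big\{n^{-1/(1+\zeta)}+\log(3p/\nu)/n\big\}.
\]
\end{cor}

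Part (i) says that one tuning rule recovers the whole effect map under the identification condition alone. Part (ii) applies in the setting of Corollary \ref{cor:count}(ii), with any number of irrelevant covariates.

We now turn to optimality. For $0<\zeta<1/2$ and $0<\rho<1$, let $\mathcal P(\zeta,\rho)$ be the class of models that satisfy Assumptions \ref{a:par}--\ref{a:trace}, condition \eqref{eq:indep}, $\eta=0$, and
\[
N(\mu)\le A\mu^{-\zeta},\qquad \kappa_\mu\ge\mu^\rho/A\qquad(0<\mu\le1).
\]
The limit $\rho=0$ corresponds to having enough valid instruments. By Theorem \ref{thm:id}, the limit $\rho=1$ is the boundary of identification.

\begin{thm}\label{thm:minimax}
(i) Fix any law of $(X,Z)$ for which the $k$-th eigenvalue of $T$ is of order $k^{-1/\zeta}$. Let $Y=\ip zB+\epsilon$, with $\epsilon$ standard normal and independent of $(X,Z)$. For some $c>0$ and all large $n$,
\[
\inf_{\widetilde B}\sup_{\|B\|\le1}\Pr\{\|\widetilde B-B\|_T^2\ge cn^{-1/(1+\zeta)}\}\ge1/4 .
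\]

(ii) Fix $1\le q\le s\le p$. Suppose that the eigenvalues $\varkappa_k$ of $K$ satisfy $\sum_kk^{-1/\zeta}/\varkappa_k<\infty$, and that $A$ is large enough in terms of $(p,\zeta,\rho)$. The minimax rate over $\mathcal P(\zeta,\rho)$ is
\[
r_n=\begin{cases}
n^{-1/(1+\zeta)}, & \rho\le\zeta/(1+\zeta),\\
n^{-(1-\rho)}, & \zeta/(1+\zeta)\le\rho\le1-\zeta,\\
n^{-2(1-\rho)/(1+\rho+\zeta)}, & \rho\ge1-\zeta .
\end{cases}
\]
That is, for all large $n$, every estimator has loss at least $cr_n$ with probability at least $1/4$ under some model in the class. Conversely, for each fixed $\nu$, $\widehat B$ has loss at most $Cr_n$ with probability at least $1-\nu$ under every model in the class, when
\[
\lambda=n^{-1/(1+\zeta)},\qquad \mu=m\mu_n,\qquad \mu_n=\max\{n^{-1},n^{-2/(1+\rho+\zeta)}\}.
\]
\end{thm}

Part (i) describes a randomized experiment. It shows that Corollary \ref{cor:rates}(ii) is optimal whenever $\log p=O(n^{\zeta/(1+\zeta)})$. Part (ii) includes $s=q=p$, where no covariate is assumed valid. In its first regime, confounding still costs nothing in rate. In the second, the error in $\xi$ dominates. In the third, $\xi$ must be learned from many fine-scale features whose associations with the markers are individually below the noise level. The condition on $\varkappa_k$ ensures that square-integrable images with the stated spectrum exist.

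Finally, let $\Pi$ be the orthogonal projection of $\HH$ onto the complement of $\operatorname{span}\{D_1,\dots,D_p\}$.

\begin{thm}\label{thm:test}
Fix a distribution satisfying \eqref{eq:model}, \eqref{eq:foot} and Assumption \ref{a:tail}, with $D_1,\dots,D_p$ linearly independent. Under $H_0$, $\mathcal S_n$ converges in law to $\sum_k\vartheta_kg_k^2$. Here the $g_k$ are independent standard normal variables and the $\vartheta_k$ are the eigenvalues of
\[
\Pi\,\E\{(Y-X^\top\xi)^2z\otimes z\}\,\Pi .
\]
Their plug-in estimates are consistent in $\ell^1$. If $\Pi TB\ne0$, the test with the plug-in critical value has power tending to one. If $\Pi TB=0$, the same distribution also satisfies $H_0$ in the model with $s=q=p$.
\end{thm}

The test of Li et al.\ (2026) relies on selecting the invalid instruments correctly, and that of Seo (2026) on an exogenous functional variable. Theorem \ref{thm:test} relies on \eqref{eq:foot} instead.

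\section{Discussion}

Under the footprint condition, the number of instruments needed for an imaging exposure depends on the number of confounders and not on the resolution of the image. Variants that act through confounders are usually discarded. Here they make the effect map identifiable.

The results have limits. The footprint condition is a substantive assumption, and Theorem \ref{thm:upper} shows that violations matter most when $\kappa_\mu$ is small. We assume that the image is fully observed without measurement error. Minimizing \eqref{eq:J} involves a search over patterns whose cost is exponential in $s$, and our constants depend on $s$. The optimal tuning uses $\zeta$, and in the third regime also $\rho$. We have not studied numerical performance.

\appendix
\section{Proofs of the Main Theorems}

Write $W=(T+\mu)^{1/2}$, so that $\|Wh\|^2=\|h\|_T^2+\mu\|h\|^2$. The operator $T\succeq\Sigma$ is injective. By the Riesz theorem, $\E(zV)=T^{1/2}u$ for some $u$ with $\|u\|=\|V\|_*\le(\E V^2)^{1/2}$. Hence
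\begin{equation}\label{eq:basic}
\|Wf_\mu(V)\|=\|W^{-1}\E(zV)\|\le\|V\|_*,
\end{equation}
and the left side tends to $\|V\|_*$ as $\mu\to0$.

\begin{proof}[\bf Proof of Theorem \ref{thm:id}]
The difference $(h,b,x)$ of two solutions $(B,\beta,\xi)$ of \eqref{eq:mom} satisfies
\begin{equation}\label{eq:diff}
D^*h+\Sigma_Xb=0,\qquad Th+Dx=0 .
\end{equation}
Since $D=C\Sigma_X$ and $T=\Sigma+DC^*$, this is equivalent to $b=-C^*h$ and $\Sigma h=-D(x-b)$. So (b) fails exactly when \eqref{eq:diff} has a solution with $h\ne0$ and $(b,x)\in\mathcal D$. In particular, (b) implies (a).

Suppose that there is such a solution and that $\Omega$ is nonsingular. Write $b=\beta'-\beta$ and $x-b=\gamma'-\gamma$, where $(\beta,\gamma)$ has pattern $(S,F)$ and $(\beta',\gamma')$ has pattern $(S',F')$. Put
\[
\epsilon=X^\top\gamma-\widetilde X^\top\Omega^{-1}\Sigma_X\gamma,\qquad Y=X^\top\beta+\epsilon .
\]
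Then $\E(X\epsilon)=0$ and $\E(z\epsilon)=D\gamma$. Thus $(0,\beta,\beta+\gamma)$ solves \eqref{eq:mom}. By \eqref{eq:diff}, so does $(h,\beta',\beta'+\gamma')$, and (a) fails.

Next suppose that (b) fails, and take $(h,b,x)$ as above. Then $\|X^\top x\|_*=\|h\|_T>0$. The function $f=f_\mu(X^\top x)=-(T+\mu)^{-1}Th$ satisfies $\|f\|\le\|h\|$ and $\|h+f\|_T\le\sqrt\mu\|h\|$. Moreover, $\Sigma_Xb-D^*f=-D^*(h+f)$, whose $j$-th entry is at most $(\E X_j^2)^{1/2}\|h+f\|_T$ in absolute value. Hence $Q_\mu(b,x)=O(\mu)$, and (c) fails.

Conversely, suppose that (c) fails. There are $\mu_k\to0$ and $(b_k,x_k)\in\mathcal D$ with $\|X^\top x_k\|_*=1$ and $Q_{\mu_k}(b_k,x_k)=O(\mu_k)$. Then $h_k=-f_{\mu_k}(X^\top x_k)$ is bounded, and
\[
(T+\mu_k)h_k+Dx_k=0,\qquad D^*h_k+\Sigma_Xb_k\to0 .
\]
So $(b_k,Dx_k)$ is bounded. Pass to a subsequence along which $(b_k,x_k)$ lies in one subspace of $\mathcal D$, $h_k$ converges weakly to some $h$, and $(b_k,Dx_k)$ converges. A linear image of a finite-dimensional space is closed, so the limit is $(b,Dx)$ for some $(b,x)\in\mathcal D$. Then \eqref{eq:diff} holds. Since $\|X^\top x\|_*$ is a norm of $Dx$ on the finite-dimensional range of $D$, we have $Dx\ne0$. Therefore $h\ne0$, and (b) fails.
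\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:count}]
Part (i) follows from Theorem \ref{thm:id}(b), because $\Sigma$ is injective.

For (ii), note that $D=C$. Deleting the coordinates $\ell>L$ preserves $\|X^\top x\|_*$ and the support restrictions, and does not increase $Q_\mu$. We may therefore take $p=L$. Let $M=(\ip{u_\ell}{u_j})_{\ell,j}$ and $M_\mu=C^*(\Sigma+\mu)^{-1}C$, so that $M_\mu\to M$. The Woodbury identity gives
\[
C^*(T+\mu)^{-1}C=M_\mu(I+M_\mu)^{-1}\longrightarrow G:=M(I+M)^{-1}.
\]
These matrices act on $x$ only through $Cx$, which ranges over a compact set when $\|X^\top x\|_*=1$. If $\liminf\kappa_\mu=0$, the subsequence argument above gives $(b,x)\in\mathcal D$ with $b=Gx$ and $Cx\ne0$.

Put $y=x-b=(I+M)^{-1}x$, so that $b=My$, and put $v=\sum_jy_ju_j$. Then $v\ne0$, since otherwise $b=0$ and $Cx=Cy=0$. The vector $v$ lies in $\operatorname{span}\{u_j:j\in F\cup F'\}$, which has dimension at most $2q$. Also $\ip{u_\ell}v=b_\ell=0$ for the at least $L-2s\ge2q$ indices $\ell\notin S\cup S'$. These $u_\ell$ are independent of that span and of each other. Each in turn almost surely lowers the dimension of the solution space by one, until it is zero. So almost surely no such $v$ exists for any of the finitely many patterns $(S',F')$. Identification follows from Theorem \ref{thm:id}(c).

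For (iii), the same calculation shows that $\Omega=I-G=(I+M)^{-1}$ is nonsingular, where $u_\ell=0$ for $\ell>L$. Choose a pattern $(S',F')$ inside $\{1,\dots,L\}$ with $|S\cup S'|=2s\wedge L$ and $|F\cup F'|=2q\wedge L$. The first requirement in (b) defines a space of dimension $2q\wedge L$. The second imposes at most $(L-2s)_+<2q\wedge L$ equations. Thus (b) fails.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Constants in $\lesssim$ depend only on $A$ and $s$. Put
\[
\tau=\sqrt{m/n},\qquad \alpha=\sqrt{\{N(\mu)+m\}/n},\qquad \sigma=\sqrt\mu+\eta\ge\tau .
\]
Define the linear maps $a(V)=\sqrt\mu f_\mu(V)$, $\widehat a_i(V)=\sqrt\mu\widehat f_{i,\mu}(V)$ and $\delta_i=\widehat a_i-a$. Let $\Psi$ be $\widehat\Psi$ with $\E$ and $f_\mu$ in place of $\PP_2$ and $\widehat f_{1,\mu}$.

\emph{Step 1: concentration.} With probability at least $1-\nu$, the following hold for $i=1,2$ and all $V,V'\in\{Y,X_1,\dots,X_p\}$:
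\begin{align}
\|W(\widehat f_{i,\mu}-f_\mu)(V)\|&\lesssim\alpha,\quad\text{and likewise with $\lambda$ in place of $\mu$},\label{e1}\\
|\ip v{\delta_i(V)}|&\lesssim\tau\|v\|,\label{e2}\\
|\ip{\delta_1(V)}{\delta_2(V')}|&\lesssim\tau\alpha,\label{e3}\\
\sup\nolimits_\Theta\|\widehat\Psi-\Psi\|_\infty&\lesssim\tau .\label{e4}
\end{align}
In \eqref{e2}, $v$ is any vector in the span of $a(Y)$ and at most $2s$ of the $a(X_j)$.

Bound \eqref{e1} is Lemma \ref{lem:ridge}. For \eqref{e2}, apply that lemma to $\sqrt\mu W^{-1}v$, with $v$ running through an orthonormal basis of each span, and use $\|\sqrt\mu W^{-1}\|\le1$. For \eqref{e3}, condition on the second half and do the same with $v=\delta_2(V')$.

For \eqref{e4}, linearity and the boundedness of $\Theta$ in $\ell^1$ reduce the problem to the three quantities
\[
(\PP_2-\E)(X_jV),\qquad (\PP_2-\E)\{X_j\ip z{\widehat f_{1,\mu}(V)}\},\qquad \ip{D_j}{(\widehat f_{1,\mu}-f_\mu)(V)},
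\]
where $\E$ holds the first half fixed. The first two are $O(\tau)$ by Bernstein's inequality, because $\|\widehat f_{1,\mu}(V)\|_T\lesssim1$ by \eqref{eq:basic} and \eqref{e1}. The third is $O(\tau)$ by Lemma \ref{lem:ridge} with $v=W^{-1}D_j$, whose norm is $O(1)$ by \eqref{eq:basic}.

There are $O(p^{2s+1})$ events in all. Applying each tail bound with a large constant multiple of $m$ proves the claim. We work on this event from now on.

\emph{Step 2: the true parameter.} Let $V_0=Y-X^\top\xi=\ip zB+\epsilon-X^\top\gamma$. Then $f_\mu(V_0)-B=-\mu W^{-2}B+f_\mu(\epsilon-X^\top\gamma)$. By \eqref{eq:basic},
\begin{equation}\label{eq:bias}
\|W\{f_\mu(V_0)-B\}\|\le\sqrt\mu\|B\|+\eta .
\end{equation}
Hence $\|a(V_0)\|\lesssim\sigma$. Since $\Psi(\beta,\xi)=D^*\{B-f_\mu(V_0)\}$, also $\|\Psi(\beta,\xi)\|_\infty\lesssim\sigma$.

\emph{Step 3: the basic inequality.} Let $b=\widehat\beta-\beta$, $x=\widehat\xi-\xi$, $V_1=X^\top x$ and $Q=Q_\mu(b,x)$. Then $(b,x)\in\mathcal D$, $|\supp x|\le2s$ and $|x|\le2A$. Expanding $J(\widehat\beta,\widehat\xi)\le J(\beta,\xi)$ gives
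\begin{multline*}
\ip{\widehat a_1(V_1)}{\widehat a_2(V_1)}+\|\widehat\Psi(\widehat\beta,\widehat\xi)\|_\infty^2\\
\le\ip{\widehat a_1(V_1)}{\widehat a_2(V_0)}+\ip{\widehat a_1(V_0)}{\widehat a_2(V_1)}+\|\widehat\Psi(\beta,\xi)\|_\infty^2 .
\end{multline*}
Substitute $\widehat a_i=a+\delta_i$. By \eqref{e2}, \eqref{e3} and Step 2,
\begin{align*}
\big|\ip{\widehat a_1(V_1)}{\widehat a_2(V_1)}-\|a(V_1)\|^2\big|&\lesssim\tau|x|\,\|a(V_1)\|+\tau\alpha|x|^2,\\
|\ip{\widehat a_1(V_1)}{\widehat a_2(V_0)}|+|\ip{\widehat a_1(V_0)}{\widehat a_2(V_1)}|&\lesssim\sigma\|a(V_1)\|+\tau\sigma|x|+\tau\alpha|x| .
\end{align*}
By \eqref{e4} and Step 2, $\widehat\Psi(\beta,\xi)$ is $O(\sigma)$ in the maximum norm, and $\widehat\Psi(\widehat\beta,\widehat\xi)$ is within $O(\sigma)$ of $-\Sigma_Xb+D^*f_\mu(V_1)$. Together these give $Q\lesssim\sigma\sqrt Q+\sigma^2+\tau\alpha|x|$. Since $\tau\alpha\le\sqrt{mN(\mu)}/n+\mu$, we obtain
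\begin{equation}\label{eq:Q}
\kappa_\mu\|V_1\|_*^2\le Q\lesssim\sigma^2+|x|\sqrt{mN(\mu)}/n .
\end{equation}
Using $|x|\le2A$ gives $\|V_1\|_*^2\lesssim\sigma^2/\kappa_\mu+\omega$. Under \eqref{eq:indep} we get instead $\|V_1\|_*^2\lesssim\sigma^2/\kappa_\mu+\omega\|V_1\|_*$, and hence $\|V_1\|_*^2\lesssim\sigma^2/\kappa_\mu+\omega^2$.

\emph{Step 4: the final fit.} Write
\begin{equation}\label{eq:dec}
\widehat B-B=\tfrac12\sum_{i=1}^2(\widehat f_{i,\lambda}-f_\lambda)(Y-X^\top\widehat\xi)-f_\lambda(V_1)+\{f_\lambda(V_0)-B\}.
\end{equation}
By \eqref{e1}, \eqref{eq:basic} and \eqref{eq:bias} at level $\lambda$, the squared $T$-norms of the three terms are of order at most $\{N(\lambda)+m\}/n$, $\|V_1\|_*^2$ and $\lambda+\eta^2$. The theorem follows because $m/n\le\lambda$ and $\kappa_\mu\le1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:rates}]
Part (ii) follows from Theorem \ref{thm:upper} and $\sqrt{mN}\le m+N$.

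For (i), fix $\nu$. Assumption \ref{a:trace} gives $N(\mu)\le A\mu^{-1/2}$. So $N(\mu)/n$ and $\sqrt{mN(\mu)}/n$ are both $O(\mu)$. Theorem \ref{thm:upper} and Theorem \ref{thm:id}(c) then give $\|\widehat B-B\|_T^2=O(\mu/\kappa_\mu)\to0$ on an event of probability at least $1-\nu$. On the same event, the three terms of \eqref{eq:dec} are bounded in $\HH$, by \eqref{e1}, \eqref{eq:Q} and \eqref{eq:bias} respectively.

Any bounded sequence $h_n$ with $\|h_n\|_T\to0$ tends weakly to zero, because $T$ is injective. It therefore tends to zero pointwise. It is equicontinuous because $K$ is continuous, so the convergence is uniform.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:minimax}]
\emph{Part (i).} This is the standard argument of Cai and Yuan (2012). Let $\phi_k$ be the eigenvectors of $T$, and consider the unit vectors $k_0^{-1/2}\sum_{k_0<k\le2k_0}\pm\phi_k$. The Varshamov--Gilbert bound gives at least $2^{k_0/8}$ of them with pairwise squared $T$-distances of order $k_0^{-1/\zeta}$. The corresponding Kullback--Leibler divergences are $O(nk_0^{-1/\zeta})$. Take $k_0$ to be a large multiple of $n^{\zeta/(1+\zeta)}$ and apply Fano's inequality (Tsybakov, 2009, Chapter 2).

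\emph{Upper bound in (ii).} Theorem \ref{thm:upper}, with $\omega^2$, bounds the loss by a multiple of
\[
n^{-1/(1+\zeta)}+\mu_n^{1-\rho}+n^{-2}\mu_n^{-\zeta-2\rho}.
\]
The last term is at most $\mu_n^{1-\rho}$ by the definition of $\mu_n$. Moreover, $r_n=\max\{n^{-1/(1+\zeta)},\mu_n^{1-\rho}\}$.

\emph{Lower bound in (ii): construction.} Constants may now depend on $(p,\zeta,\rho)$. Let $\varphi_k$ be the $L^2$-orthonormal eigenfunctions of $K$. We use coordinates in the orthonormal basis $\sqrt{\varkappa_k}\varphi_k$ of $\HH$. Split the positive integers into the blocks $I_j=\{k:k\equiv j\bmod p\}$, for $j=1,\dots,p$. For a small constant $c_1$, put
\[
d_k=k^{-1/\zeta},\qquad u_k^2=k^{-1-\rho/\zeta},\qquad k_0=\lceil\mu_n^{-\zeta}\rceil,\qquad \delta^2=c_1\mu_n^{1-\rho}.
\]
Take $u_k>0$, except that the signs for $k\in I_1$ with $k>k_0$ are free. Let $X_1,\dots,X_p,Y,g_1,g_2,\dots$ be independent standard normal variables, and set
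\[
w_k=u_kX_j+v_kY+g_k\quad(k\in I_j),\qquad Z=\sum_k\sqrt{d_k/\varkappa_k}\,w_k\varphi_k .
\]
Then $Z\in L^2(\mathcal T)$, and $z$ has coordinates $\sqrt{d_k}w_k$. We use two choices of $v$.

In the null models, $v=0$. Then \eqref{eq:mom} holds with $B=0$ and $\beta=\gamma=0$.

In the alternative models, $v_k=\delta u_k$ for $k\in I_1$ with $k>k_0$, and $v_k=0$ otherwise. Let $I^0=\{k\in I_1:k\le k_0\}$, and define $B$ by $\ip zB=-\delta\sum_{k\in I^0}u_kw_k$. Then \eqref{eq:model} holds with
\[
\beta_1=\delta\sum_{k\in I^0}u_k^2,\qquad \epsilon=Y+\delta\sum_{k\in I^0}u_kg_k,
\]
and all other $\beta_j=0$. For every $k$ we have $\Cov(w_k,\epsilon)=\delta\Cov(w_k,X_1)$. So \eqref{eq:foot} holds with $S=F=\{1\}$ and $\gamma_1=\delta$. Also
\[
\|B\|^2=\delta^2\sum_{k\in I^0}u_k^2/d_k\lesssim\delta^2k_0^{(1-\rho)/\zeta}\lesssim c_1 .
\]

\emph{Membership in the class.} Let $d=\operatorname{diag}(d_k)$. In all these models, $d\preceq\Sigma\preceq T\preceq(1+2|u|^2)d$. This gives Assumption \ref{a:trace} and the bound on $N(\mu)$. Assumptions \ref{a:par} and \ref{a:tail} are clear. The blocks are independent, and the correlation of $X_j$ with $w_j$ is bounded away from zero. Hence $|x|\lesssim\|X^\top x\|_*\le|x|$, which gives \eqref{eq:indep}.

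It remains to bound $\kappa_\mu$. On $I_1$ we have $T=d+D_1\otimes D_1+D_Y\otimes D_Y$, where $D_Y=d^{1/2}v$. Let $\Gamma$ be the Gram matrix of $(D_1,D_Y)$ in the inner product $\ip\cdot{(d+\mu)^{-1}\cdot}$. Then
\[
f_\mu(X_1)=(d+\mu)^{-1}(y_1D_1+y_2D_Y),\qquad (I+\Gamma)(y_1,y_2)^\top=(1,0)^\top .
\]
Since $\Gamma_{11}\le|u|^2$ and $|\Gamma_{12}|\le\delta|u|^2$, we get $y_1\ge(1+|u|^2)^{-1}$ and $|y_2|\le\delta|u|^2y_1$. Once $\delta^2|u|^2\le1/2$, it follows that
\[
\mu\|f_\mu(X_1)\|^2\gtrsim\sum_{k\in I_1}\frac{\mu d_ku_k^2}{(d_k+\mu)^2}\gtrsim\mu^\rho\qquad(0<\mu\le1).
\]
The last step keeps the terms with $\mu^{-\zeta}\le k\le(p+2)\mu^{-\zeta}$. The other blocks are the case $D_Y=0$. The vectors $f_\mu(X_j)$ are orthogonal, so $Q_\mu(b,x)\gtrsim\mu^\rho|x|^2$ for all $(b,x)$. Thus every model belongs to $\mathcal P(\zeta,\rho)$ when $A$ is large.

These conditions on $N$, $\kappa_\mu$ and \eqref{eq:indep} involve only the law of $(X,Z)$. Part (i), applied to that law in one null model, therefore gives the lower bound $n^{-1/(1+\zeta)}$.

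\emph{Indistinguishability.} Draw the free signs independently and uniformly. The sample of $(X,Y)$ has the same law in all models. Let $\mathbf X_1,\mathbf Y\in\mathbb R^{2n}$ be the sample vectors of $X_1$ and $Y$. With probability tending to one, $|\mathbf X_1|^2$ and $|\mathbf Y|^2$ are at most $4n$. Condition on such a sample.

The sample vectors of the $w_k$ are then independent across $k$. Their laws under the two mixtures differ only for $k\in I_1$ with $k>k_0$. In the notation of Lemma \ref{lem:kl}, these laws are $P_a$ and $P_{a'}$, with $a=|u_k|\mathbf X_1$ and $a'=|u_k|(\mathbf X_1+\delta\mathbf Y)$. Use the second bound of that lemma when $nu_k^2\le1$, and the first otherwise. The total divergence is at most a multiple of
\begin{align*}
\delta^2\sum_{k>k_0}\min(nu_k^2,n^2u_k^4)
&\lesssim\delta^2\min(n\mu_n^\rho,\,n^2\mu_n^{\zeta+2\rho})\\
&=c_1\min(n\mu_n,\,n^2\mu_n^{1+\rho+\zeta})\le c_1 .
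\end{align*}
For small $c_1$ and large $n$, Pinsker's inequality shows that the two mixtures are within $1/2$ in total variation.

The first coordinate of $B$ is $0$ in every null model and $-\delta$ in every alternative. Since $T\succeq d$ and $d_1=1$, the loss is at least the squared error in that coordinate. Every estimator therefore has loss at least $\delta^2/4$ with probability at least $1/4$ under one of the models. This is the lower bound $\mu_n^{1-\rho}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:test}]
Let $\widehat\Pi$ be the projection onto the orthogonal complement of the vectors $\PP(zX_j)$. By the law of large numbers and linear independence, $\widehat\Pi\to\Pi$ in operator norm. With $V_0=Y-X^\top\xi$, we have $\mathcal S_n=\|\widehat\Pi\sqrt{2n}\,\PP(zV_0)\|^2$ and $\E(zV_0)=TB$.

Under $H_0$, the central limit theorem in $\HH$ gives the stated limit. The minimizer in $\mathcal S_n$ converges to $(D^*D)^{-1}D^*\E(zY)$, which equals $\xi$ under $H_0$. By the law of large numbers in the space of trace-class operators, the plug-in operator converges in trace norm under both hypotheses. Its eigenvalues therefore converge in $\ell^1$, and the critical value is bounded in probability. Since $\mathcal S_n/(2n)\to\|\Pi TB\|^2$, the power tends to one when $\Pi TB\ne0$.

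If $\Pi TB=0$, then $TB=Dx$ for some $x$. In that case $(0,\ \beta+C^*B,\ \xi+x)$ also solves \eqref{eq:mom}.
\end{proof}

\section{Auxiliary Lemmas}

We use the following consequence of Koltchinskii and Lounici (2017, Theorem 9). Let a centered random element of a Hilbert space have covariance $\Gamma$, and let its linear functionals satisfy $\|V\|_{\psi_2}\le A(\E V^2)^{1/2}$. For $m\ge1$, the sample covariance of $n$ copies satisfies, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:KL}
\|\widehat\Gamma-\Gamma\|\le C_A\big(\sqrt{\|\Gamma\|r}+r\big),\qquad r=(\tr\Gamma+m\|\Gamma\|)/n .
\end{equation}

\begin{lemma}\label{lem:ridge}
Let Assumptions \ref{a:tail} and \ref{a:trace} hold. Let $\mu\ge1/n$ and $1\le m\le cn$, for a small $c$ depending on $A$. Fix $V\in\{Y,X_1,\dots,X_p\}$ and $v\in\HH$, and put $\Delta=W(\widehat f_{i,\mu}-f_\mu)(V)$. With probability at least $1-3e^{-m}$,
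\[
\|\Delta\|\lesssim\sqrt{\{N(\mu)+m\}/n}\lesssim1,\qquad |\ip v\Delta|\lesssim\|v\|\sqrt{m/n}.
\]
\end{lemma}

\begin{proof}
Let $w=W^{-1}z$ and $V^\circ=V-\ip z{f_\mu(V)}$, and put
\[
\Xi=(\PP_i-\E)(w\otimes w),\qquad \phi=(\PP_i-\E)(wV^\circ).
\]
We have $\E(zV^\circ)=\mu f_\mu(V)$ and $\PP_i(z\otimes z)+\mu=W(I+\Xi)W$. The normal equations therefore read $(I+\Xi)\Delta=\phi$.

Put $\alpha^2=\{N(\mu)+m\}/n$. The inequality $y/(y+\mu)\le\sqrt{y/\mu}$ gives $N(\mu)\le A\mu^{-1/2}\le A\sqrt n$. So $\alpha^2\lesssim\sqrt{m/n}\le\sqrt c$.

The covariance of $w$ has norm at most $1$ and trace $N(\mu)$. By \eqref{eq:basic}, $V^\circ$ has bounded variance. Applying \eqref{eq:KL} to the pair $(w,V^\circ)$ gives $\|\Xi\|+\|\phi\|\lesssim\alpha$. For small $c$ we have $\|\Xi\|\le1/2$, and hence
\[
\|\Delta\|\lesssim\alpha,\qquad \|\Delta-\phi\|=\|\Xi\Delta\|\lesssim\alpha^2\lesssim\sqrt{m/n}.
\]
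Finally, $\ip v\phi$ is a centered average of copies of $\ip vwV^\circ$, which has sub-exponential norm $O(\|v\|)$. Bernstein's inequality gives $|\ip v\phi|\lesssim\|v\|\sqrt{m/n}$ with probability at least $1-2e^{-m}$.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $P_a=\frac12\mathcal N(a,I)+\frac12\mathcal N(-a,I)$ on a Euclidean space. Then $\mathrm{KL}(P_{a'},P_a)\le|a-a'|^2/2$. If $r=\max(|a|,|a'|)\le4$, then also $\mathrm{KL}(P_{a'},P_a)\le Cr^2|a-a'|^2$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
The first bound follows from joint convexity of the divergence. For the second, the density of $P_a$ with respect to $\mathcal N(0,I)$ is $\pi_a(w)=e^{-|a|^2/2}\cosh(a^\top w)\ge e^{-8}$. Under $\mathcal N(0,I)$ we have $\E(\pi_a\pi_{a'})=\cosh(a^\top a')$. Bounding the divergence by the chi-squared divergence gives
\begin{align*}
\mathrm{KL}(P_{a'},P_a)\le e^8\,\E(\pi_a-\pi_{a'})^2
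&=e^8\sum_{j\ge1}\frac{|a^{\otimes2j}-a'^{\otimes2j}|^2}{(2j)!}\\
&\le e^8|a-a'|^2\sum_{j\ge1}\frac{(2j)^2r^{4j-2}}{(2j)!}.
\end{align*}
The last sum is $O(r^2)$ for $r\le4$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13, 225--235.

Babii, A. (2022). High-dimensional mixed-frequency IV regression. \emph{J. Bus. Econom. Statist.} 40, 1470--1483.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107, 1201--1216.

\'Cevid, D., B\"uhlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21.

Darrous, L., Mounier, N. and Kutalik, Z. (2021). Simultaneous estimation of bi-directional causal effects and heritable confounding from GWAS summary statistics. \emph{Nat. Commun.} 12, 7274.

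Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. \emph{J. Econometrics} 186, 465--476.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. \emph{Biometrika} 110, 699--719.

Huang, X. (2026). The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.} 111, 132--144.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.

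Li, T., Fan, E., Li, T. and Zhu, H. (2026). Causal inference in biomedical imaging via functional linear structural equation models. arXiv:2601.20610.

Liang, X., Sanderson, E. and Windmeijer, F. (2022). Selecting valid instrumental variables in linear models with multiple exposure variables: Adaptive Lasso and the median-of-medians estimator. arXiv:2208.05278.

Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Long, Z. and Zhang, X. (2026). Proximal individualized functional treatment regimes. arXiv:2608.07832.

Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

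Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Amer. Statist. Assoc.} 118, 1953--1967.

Morrison, J., Knoblauch, N., Marcus, J. H., Stephens, M. and He, X. (2020). Mendelian randomization accounting for correlated and uncorrelated pleiotropic effects using genome-wide summary statistics. \emph{Nat. Genet.} 52, 740--747.

Pfister, N. and Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. \emph{Uncertainty in Artificial Intelligence}.

Rakshit, P., Shi, X. and Tchetgen Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623.

Sargan, J. D. (1958). The estimation of economic relationships using instrumental variables. \emph{Econometrica} 26, 393--415.

Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

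Tchetgen Tchetgen, E. J., Ying, A., Cui, Y., Shi, X. and Miao, W. (2024). An introduction to proximal causal inference. \emph{Statist. Sci.} 39, 375--390.

Tien, C. (2023). Relaxing instrument exogeneity with common confounders. arXiv:2301.02052.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.

Wang, Y., Li, C., Yu, S. and Wang, L. (2026). Causal learning with invalid instruments for high-dimensional imaging responses. arXiv:2611.13187.

Yu, M., Shi, X. and Tchetgen Tchetgen, E. J. (2025). Fortified proximal causal inference with many invalid proxies. Preprint.

\endgroup
\end{document}
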